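# End-to-End Hierarchical Forecasting with a Latent Common State: Separation, Optimal Projections and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical forecasting, each series often has a base predictor that reads only its own covariates. These predictors can be trained separately and then reconciled, or trained jointly through the reconciliation matrix. We study what joint training achieves when the series share a latent state. Let $S$ be the aggregation matrix and $T$ the sample size.

For every hierarchy whose bottom-level series come in sibling triples, we construct a stationary process on which any reconciliation of the optimal univariate forecasts has risk at least $\|S\mathbf 1\|^2/9$. Jointly trained bottom-up regression on a fixed number of lags has risk $O(\|S\|_F^2+\|S\mathbf 1\|^2/T)$.

For exchangeable panels on balanced trees of growing height, we find the best limiting normalized risk over all reconciliation matrices, and characterize the level weights that attain it for every law. Variance weights equal to a power of the node size do so exactly when the exponent exceeds $1/2$.

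Finally, for i.i.d. samples from conditionally independent panels that satisfy an instrumental-variable equation, bottom-up kernel regression has excess risk $O(\|S\|_F^2+\|S\mathbf 1\|^2/\sqrt T)$. In the worst case over kernels, this rate is minimax for every hierarchy.

## 1 Introduction

A *hierarchical time series* consists of bottom-level series together with prescribed sums of them. Its forecasts are *coherent* if they add up in the same way. *Two-stage* methods fit one predictor per series and reconcile the outputs afterwards (Hyndman et al., 2011; Wickramasuriya et al., 2019). *End-to-end* methods place the reconciliation map inside the training loss (Rangapuram et al., 2021; Tsiourvas et al., 2024; Doumèche et al., 2025).

Yang et al. (2026) formulate end-to-end training with operator-valued kernels (OVKs), under the name RVVKRR, and prove an excess-risk bound. That bound does not compare RVVKRR with two-stage methods or say which projection to use. Their Traffic experiment shows that both questions matter. Independent kernel ridge regressions forecast the total with a mean squared error of 8.95, in thousands. The variance-weighted projection gives 11.68 when applied afterwards, but 0.32 when placed inside the kernel. The orthogonal projection inside the kernel gives 8.99. The large gain also raises the bottom-level error from 0.63 to 3.02.

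In this work, we identify a mechanism that produces this pattern. Suppose that the series are noisy views of a common state. A predictor fitted to one series shrinks its view of the state, and the resulting biases add up under aggregation. Joint training can remove the bias, at the cost of idiosyncratic errors that average out. It then approximately solves an instrumental-variable equation in which the unobserved state is the instrument. Whether it can do so depends on the projection.

Several ingredients are classical. Regression on group means as a cure for measurement error goes back to Wald (1940), and Stoker (1984) uses completeness to link micro-level and aggregate relations. The equation is that of nonparametric instrumental variables (Newey and Powell, 2003). Factor-based forecasting of a single target is studied by Stock and Watson (2002) and, with ridge regression, by De Mol et al. (2008). In hierarchical forecasting, Nguyen et al. (2026) show that combining base forecasts helps because they carry different information. We show that joint training can recover information that the optimal base forecasts do not carry at all. To our knowledge, this separation, the characterization of the optimal weights, and the rates for arbitrary hierarchies are new.

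The rest of the paper proceeds as follows. Section 2 introduces the predictors and the model. Section 3 gives an exact approximation formula, the separation, the characterization, and a kernel that avoids the bottom-level loss on balanced trees. Section 4 gives the excess-risk bounds. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Forecasting with Series-Specific Covariates

Let $S\in\{0,1\}^{d\times n}$ be an aggregation matrix whose last $n$ rows form the identity, so that $Y=SY_b$. We identify a series $v$ with the set of bottom-level series that it sums. Let $n_v$ be its size, and let $\ell_j$ be the number of series containing $j$. Two quantities will recur:
$$\|S\|_F^2=\sum_v n_v=\sum_j\ell_j,\qquad \Lambda:=\|S\mathbf 1\|^2=\sum_v n_v^2 .$$
They are the all-level risks caused by uncorrelated and by identical bottom-level errors of unit variance. A hierarchy with a total and $\ell$ levels has $\|S\|_F^2\le n\ell$ and $\Lambda\ge n^2$.

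Series $v$ has covariates $X_v$, such as its own lags, and $X=(X_v)_v$. A vector of *base predictors* is $h(X)=(h_v(X_v))_v$, with square-integrable entries. A matrix $G\in\mathbb R^{n\times d}$ turns it into the coherent predictor $SGh$. The bottom-up matrix $G_{\rm BU}$ keeps the bottom-level entries. For a positive diagonal matrix $W$, let
$$G_W=(S^\top W^{-1}S)^{-1}S^\top W^{-1},\qquad G_{\rm OLS}=G_I .$$
The risk is $\mathcal R(f)=\mathbb E\|Y-f(X)\|^2$, for a test pair independent of the training sample. We assume $\mathbb E\|Y\|^2<\infty$.

All spaces are Polish. All scalar kernels are measurable, are bounded by one, and have a separable reproducing kernel Hilbert space (RKHS). We call $k_v$ *universal* if its RKHS is dense in $L^2(X_v)$. Given scales $a_v>0$, RVVKRR is $\hat f=SG\hat h$, where
$$\hat h=\arg\min_h\ \frac1T\sum_{t=1}^T\|y_t-SGh(x_t)\|^2+\lambda\sum_v a_v\|h_v\|_{k_v}^2 . \tag{1}$$
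This is the estimator of Yang et al. (2026) with OVK $SG\widetilde{\mathcal K}G^\top S^\top$ and base kernel $\widetilde{\mathcal K}(x,x')=\mathrm{diag}(k_v(x_v,x_v')/a_v)$. For $G_{\rm BU}$, it is a version of WeaKL-BU (Doumèche et al., 2025).

The training pairs $D_t=(x_t,y_t)$ have the law of $(X,Y)$. We call the sample *$(q,\theta)$-mixing* if, for every $t$, the joint law of $D_t$ and $(D_s)_{|s-t|>q}$ is at least $\theta$ times the product of their two laws. An i.i.d. sample is $(0,1)$-mixing.

### 2.2 Panels with a Latent Common State

**Assumption 1.** The bottom-level covariates $X_1,\dots,X_n$ are conditionally independent given an unobserved variable $Z$. Moreover, $Y_j=g_j(X_j,Z)+\xi_j$, where
$$\mathbb Eg_j^2\le B^2,\qquad \mathbb E[\xi_j\mid X,Z]=0,\qquad \mathbb E[\xi_j^2\mid X,Z]\le\sigma^2 .$$

The series may have different laws, and the $\xi_j$ may be arbitrarily correlated. We define the excess risk as
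$$\mathcal E(f)=\mathbb E\|f(X)-Sg\|^2=\mathcal R(f)-\mathbb E\|S\xi\|^2 .$$
It compares $f$ with an oracle that observes $Z$, so it also bounds the excess over the best multivariate predictor. For a bottom-up predictor $f=SG_{\rm BU}h$, conditional independence gives
$$\mathcal E(f)=\mathbb E\big\|\mathbb E[Y-f(X)\mid Z]\big\|^2+\sum_j\ell_j\,\mathbb E\,\mathrm{Var}(g_j-h_j\mid Z). \tag{2}$$
For bounded $h$, the second term is $O(\|S\|_F^2)$, while the first can be of order $\Lambda$. The first term is the instrumental-variable criterion. Thus (2) resembles anchor regression (Rothenhäusler et al., 2021), with an anchor that is never observed.

## 3 The Role of the Reconciliation Matrix

### 3.1 An Exact Approximation Formula

We first compute how much of the common signal a matrix $G$ can extract from the bottom-level covariates. Write $L_0^2$ for centered square-integrable functions, and define $C_j:L^2_0(X_j)\to L^2_0(Z)$ by $C_ju=\mathbb E[u\mid Z]$. When the maximal correlation $\|C_j\|$ is less than one, set
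$$J_j=C_j(I-C_j^*C_j)^{-1}C_j^* .$$
This operator is the signal-to-noise ratio of series $j$. Let $\bar m_j=\mathbb E[Y_j\mid Z]-\mathbb EY_j$ and $\mu=S\bar m\in\mathbb R^d\otimes L_0^2(Z)$. Let $P_j$ be the column of $SG$ for bottom-level series $j$, and let $\Pi_j$ be the orthogonal projector onto its span.

**Theorem 1.** Suppose that Assumption 1 holds and that $\|C_j\|<1$ for all $j$. Let $\mathcal F_G$ consist of the predictors $c+\sum_{j=1}^nP_jh_j(X_j)$ with $c\in\mathbb R^d$. Then
$$\min_{f\in\mathcal F_G}\mathbb E\big\|\mathbb E[Y\mid Z]-f(X)\big\|^2=\mathcal D(G):=\Big\langle\mu,\Big(I+\sum_j\Pi_j\otimes J_j\Big)^{-1}\mu\Big\rangle ,$$
and $\big|\inf_{f\in\mathcal F_G}\mathcal E(f)^{1/2}-\mathcal D(G)^{1/2}\big|\le B\|S\|_F$.

Only the directions of the columns matter. For the next statement, set $\langle u,J^{-1}u\rangle=\sup_w\{2\langle u,w\rangle-\langle w,Jw\rangle\}\in[0,\infty]$.

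**Corollary 2.** Under the same assumptions,
$$\mathcal D(G_{\rm BU})\le\sum_j\ell_j\langle\bar m_j,J_j^{-1}\bar m_j\rangle,\qquad \|\mu\|^2-\mathcal D(G_{\rm OLS})\le\sum_j\ell_j\langle\bar m_j,J_j\bar m_j\rangle .$$

**Example.** Let $X_j=Z+\eta_j$ with independent standard Gaussian terms, and let $\bar m_j=Z$. Then $J_j\bar m_j=\bar m_j$ and $\|\mu\|^2=\Lambda$. Out of this signal, bottom-up *misses* at most $\|S\|_F^2$. The orthogonal projection *extracts* at most $\|S\|_F^2$ from the bottom level.

### 3.2 Separation from Two-Stage Methods

In the next result, every series, aggregated or not, may use its own lags. Bottom-level series are *siblings* if they belong to the same aggregated series.

**Theorem 3 (Separation).** Suppose that the bottom-level series can be partitioned into triples of siblings. Let $X_v$ consist of the last $p\ge1$ values of series $v$. There is a bounded stationary process with the following properties.

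1. The optimal forecast of each series from its own past is zero. Every function of these base forecasts has risk at least $\Lambda/9$.
2. For all base predictors, $\mathcal R(SG_{\rm OLS}h)\ge\frac\Lambda9\big(1+\sqrt{2n/\Lambda}\big)^{-2}$.
3. Train RVVKRR on $T$ consecutive pairs, with $G_{\rm BU}$, $k_j(x,x')=\langle x,x'\rangle/(4p)$, $a_j=\sum_{v\ni j}n_v$ and $\lambda=(4p+6)/T$. Then
$$\mathbb E\,\mathcal R(\hat f)\le10\|S\|_F^2+27p^2\Lambda/T .$$
4. Let $0\le\varepsilon\le1$. A bottom-up predictor that forecasts the total with mean squared error at most $\varepsilon^2n^2/9$ has bottom-level risk at least $2n+(1-\varepsilon)^2n/3$. The base forecasts have bottom-level risk $2n$.

With a total and $\ell$ levels, joint training therefore wins by a factor of order at least $\min(n/\ell,\,T/p^2)$. Part 1 covers nonlinear reconciliation maps chosen with knowledge of the law.

### 3.3 Optimal Projections for Exchangeable Panels

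Yang et al. (2026) leave open how to learn the coherent geometry. For exchangeable panels, we show that a fixed projection is as good, to first order, as any learned one.

Fix integers $1=n_0<n_1<\cdots$, each dividing the next. The *balanced tree of height $L$* has $n=n_L$ bottom-level series, and its level $l\le L$ consists of consecutive blocks of size $n_l$.

An *exchangeable panel* is a sequence $(X_j,Y_j)_{j\ge1}$ that is i.i.d. given some $Z$, with $\mathbb EY_1^2<\infty$. By de Finetti's theorem, every infinite exchangeable sequence is conditionally i.i.d. A series at level $l$ has covariates $X_v=\psi_l((X_j)_{j\in v})$, for fixed measurable maps $\psi_l$ with $\psi_0$ the identity. For own lags, $\psi_l$ is the sum.

Let $\mathcal V\subset L^2(Z)$ be the closed span of the functions $\mathbb E[u(X_v)\mid Z]$, over all levels $l\ge0$ and all square-integrable $u$. Set
$$m=\mathbb E[Y_1\mid Z],\qquad \delta=\mathrm{dist}_{L^2}(m,\mathcal V).$$
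Finally, fix positive weights $w_0=1,w_1,\dots$, let $W_{vv}=w_l$ at level $l$, and define
$$\Omega_k=\sum_{l=0}^k\frac{n_l}{w_l},\qquad \chi_L=\frac1{n_L}\sum_{k=0}^L\Big(\frac{\Omega_L}{\Omega_k}\Big)^2 .$$

**Theorem 4 (Optimal Projections).**

1. For every exchangeable panel, height, matrix $G$ and base predictors $h$, we have $\mathcal R(SGh)\ge\delta^2\Lambda$.
2. The convergence $\inf_h\mathcal R(SG_Wh)/\Lambda\to\delta^2$ as $L\to\infty$ holds for every exchangeable panel if and only if $\chi_L\to0$. Otherwise, it already fails on a panel whose $\psi_l$ are sums. For $w_l=n_l^\alpha$, the condition is $\alpha>1/2$.
3. Suppose that $w_l=n_l^\alpha$ with $\alpha>1/2$, or that $\inf_lw_l/n_l>0$. Suppose also that, for each $\theta<1$, the sample is $(q,\theta)$-mixing for some $q$ independent of $L$ and $T$. Use RVVKRR with $G_W$, one fixed universal kernel per level, $a_v=2^{l+1}n\,n_l/(w_l\Omega_L)^2$ and $\lambda=T^{-1/2}$. Then, for every exchangeable panel,
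$$\mathbb E\,\mathcal R(\hat f)/\Lambda\to\delta^2\qquad\text{as }\min(L,T)\to\infty .$$

No relation between $n$ and $T$ is required. The orthogonal projection ($\alpha=0$) fails the criterion, and structural scaling ($\alpha=1$) meets it. The population variance weights $w_l\propto\mathbb E\,\mathrm{Var}(Y_v\mid X_v)$ fall under part 3 whenever $\mathbb E\,\mathrm{Var}(Y_1\mid X_1,Z)>0$, because
$$\mathbb E\,\mathrm{Var}(Y_v\mid X_v)\ge n_l\,\mathbb E\,\mathrm{Var}(Y_1\mid X_1,Z).$$

For regime-switching data, the limit is the best achievable by any multivariate method.

**Corollary 5.** Let $(U_t)$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Given the chain, let the $y_{j,t}$ be independent, nonnegative and square-integrable, with a law depending only on $U_t$. Let each series use its last $p$ values. Then the estimator of Theorem 4(3) satisfies
$$\mathbb E\,\mathcal R(\hat f)-\inf_f\mathcal R(f)=o(\Lambda)\qquad\text{as }\min(L,T)\to\infty,$$
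where $f$ ranges over all measurable functions of the last $p$ values of all series.

**Remark.** Intermediate levels can be essential. With binary covariates and three distinct regimes, the bottom level spans only two dimensions of $L^2(Z)$, whereas the sums span all three. The underlying fact, that partial sums identify finite mixtures of nonnegative i.i.d. sequences, is due to Evans and Zhou (1999).

### 3.4 A Coherent OVK without a Trade-off between Levels

On a balanced tree, let $A_l\in\mathbb R^{n\times n}$ average over the blocks of level $l$. Set $A_{L+1}=0$ and $\Delta_k=A_k-A_{k+1}$. The $\Delta_k$ are mutually orthogonal projectors that sum to $I$. Giving each one its own copy of the base predictors yields
$$\mathcal K_{\rm split}=\sum_{k=0}^L(S\Delta_kS^\top)\,\widetilde{\mathcal K}\,(S\Delta_kS^\top).$$

**Proposition 6.** Fix a balanced tree, universal kernels and any law of $(X,Y)$. Fit kernel ridge regression with $\mathcal K_{\rm split}$ and $\lambda=T^{-1/2}$ to an i.i.d. sample. At every level, its expected risk converges as $T\to\infty$. The limit is at most the risk at that level of $h$, of $SG_{\rm BU}h$ and of $SG_Wh$, for all base predictors $h$ and all level weights $W$.

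## 4 Statistical Analysis

### 4.1 Statistical Setting

We return to an arbitrary $S$ and to Assumption 1. The sample, including its latent states, is i.i.d. We study (1) with $G_{\rm BU}$, a common kernel $k$ with RKHS $H$, and $a_j=\sum_{v\ni j}n_v$. The *pooled* estimator adds the constraint $h_1=\dots=h_n$.

**Assumption 2.** There are $b_j\in H$ with $\|b_j\|_H\le R$ such that, for every aggregated series $v$,
$$\mathbb E\Big[Y_v-\sum_{j\in v}b_j(X_j)\,\Big|\,Z\Big]=0 .$$

In proximal causal inference (see Miao et al., 2018), solutions of such equations are known as bridge functions. The regression function need not lie in the closure of the hypothesis space, as it must under the source condition of Yang et al. (2026).

**Assumption 3.** There is a separable RKHS $\bar H$ of functions of $Z$, with feature map $\bar\phi$ and $\mathbb E\|\bar\phi(Z)\|^2<\infty$, such that $\|\mathbb E[u(X_j)\mid Z=\cdot\,]\|_{\bar H}\le\|u\|_H$ for all $j$ and $u\in H$.

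Let $\bar\Sigma=\mathbb E[\bar\phi(Z)\otimes\bar\phi(Z)]$ and $\mathcal N(\lambda)=\mathrm{Tr}[\bar\Sigma(\bar\Sigma+\lambda)^{-1}]$. This is the effective dimension (Caponnetto and De Vito, 2007) of one scalar regression on the latent state. Such kernels on conditional laws also underlie distribution regression (Szabó et al., 2016). Without Assumption 3, set $\mathcal N=\infty$.

### 4.2 Main Results

Let $\tau_S=\sum_j(\ell_j/a_j)^2$. With a total and $\ell$ levels, $\tau_S\le\ell^2/n$.

**Theorem 7 (Excess-Risk Bound).** Under Assumptions 1 and 2, if $\lambda T\ge4$, then
$$\mathbb E\,\mathcal E(\hat f)\le3(B+R)^2\|S\|_F^2+3R^2\lambda\Lambda+\frac{18\sigma^2\Lambda}{T}\min\Big\{\frac1\lambda,\ \mathcal N(\lambda)+\frac{\tau_S}{\lambda^2}\Big\}.$$
If $b_1=\dots=b_n$, the pooled estimator satisfies this bound with the last term replaced by $\sigma^2\|S\|_F^2+4\sigma^2\Lambda\,\mathcal N(\lambda)/T$.

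**Theorem 8 (Lower Bound).** There is a kernel $k$ with the following property. For every $S$, $T$, $\gamma\in(0,1]$ and every estimator $\hat f$, some law satisfies Assumptions 1–3 with $B=R=\sigma=1$, $b_1=\dots=b_n$ and $\mathcal N(\lambda)\le\lambda^{-\gamma}$, and has
$$\mathbb E\,\mathcal E(\hat f)\ge\tfrac1{18}\big(\|S\|_F^2+\Lambda\,T^{-1/(1+\gamma)}\big).$$

With $\lambda=4/\sqrt T$, RVVKRR thus attains the minimax rate $\|S\|_F^2+\Lambda/\sqrt T$ under Assumptions 1 and 2, for every $S$ and $T$. Here, minimax refers to the worst case over kernels.

If $\mathcal N(\lambda)\le\lambda^{-\gamma}$, take $\lambda=4T^{-1/(1+\gamma)}$. With a common bridge function, the pooled estimator matches Theorem 8 for every $S$ and $T$. The unpooled estimator matches it when $\tau_S\le T^{-(2-\gamma)/(1+\gamma)}$, that is, for sufficiently large hierarchies. We do not know whether the term in $\tau_S$ is needed for smaller ones.

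## 5 Conclusion

When the series share a latent state, joint training can make univariate predictors carry information that reconciliation of their optimal forecasts cannot recover. For exchangeable panels on balanced trees, an explicit criterion decides which level weights exploit this fully, and no learned matrix improves on them to first order.

These comparisons concern base predictors with series-specific covariates. The results are theoretical, and we have not tested whether the Traffic data follow our model. Extending Theorem 4 to group-specific states, and the fast rates to dependent samples, remains open.

## References

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7.

De Mol, C., Giannone, D., and Reichlin, L. (2008). Forecasting using a large number of predictors: Is Bayesian shrinkage a valid alternative to principal components? *J. Econometrics*, 146.

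Doumèche, N., Bach, F., Bedek, E., Biau, G., Boyer, C., and Goude, Y. (2025). Forecasting time series with constraints. arXiv:2502.10485.

Evans, S. N. and Zhou, X. (1999). Identifiability of exchangeable sequences with identically distributed partial sums. *Electron. Commun. Probab.*, 4.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Hyndman, R. J., Ahmed, R. A., Athanasopoulos, G., and Shang, H. L. (2011). Optimal combination forecasts for hierarchical time series. *Comput. Statist. Data Anal.*, 55.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Mohri, M. and Rostamizadeh, A. (2010). Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 11.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

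Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

Nguyen, M., Vahid, F., and Wickramasuriya, S. L. (2026). Hierarchical forecasting: The role of information. arXiv:2605.29611.

Rangapuram, S. S. et al. (2021). End-to-end learning of coherent probabilistic forecasts for hierarchical time series. *ICML*.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. (2021). Anchor regression: Heterogeneous data meet causality. *JRSS B*, 83.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *JASA*, 97.

Stoker, T. M. (1984). Completeness, distribution restrictions, and the form of aggregate functions. *Econometrica*, 52.

Szabó, Z., Sriperumbudur, B., Póczos, B., and Gretton, A. (2016). Learning theory for distribution regression. *JMLR*, 17.

Tsiourvas, A. et al. (2024). Learning optimal projection for forecast reconciliation of hierarchical time series. *ICML*.

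Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.*, 11.

Wickramasuriya, S. L., Athanasopoulos, G., and Hyndman, R. J. (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA*, 114.

Yang, J., Fermanian, A., Boyer, C., and Biau, G. (2026). Hierarchical time series forecasting with operator-valued kernels. arXiv:2610.18196.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Comput.*, 15.

## A Auxiliary Results

Let $\mathcal H$ be a separable Hilbert space, and let $\Gamma(x):\mathcal H\to\mathbb R^d$ be linear and measurable in $x$. Write
$$\Gamma_t=\Gamma(x_t),\qquad \Sigma=\mathbb E[\Gamma(X)^*\Gamma(X)],\qquad \|h\|_\Sigma^2=\langle h,\Sigma h\rangle,\qquad \mathcal R(h)=\mathcal R(\Gamma(\cdot)h).$$
The first lemma is a standard stability argument (Bousquet and Elisseeff, 2002; Zhang, 2003; Mohri and Rostamizadeh, 2010), in the form that we need.

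**Lemma 9.** Suppose that $\|\Gamma(x)\|^2\le\kappa$ for all $x$ and that the sample is $(q,\theta)$-mixing. The minimizer $\hat h$ of $\frac1T\sum_t\|y_t-\Gamma_th\|^2+\lambda\|h\|^2$ satisfies
$$\mathbb E\,\mathcal R(\hat h)\le\frac1\theta\Big(1+\frac{2\kappa(2q+1)}{\lambda T}\Big)^2\inf_h\{\mathcal R(h)+\lambda\|h\|^2\}.$$

*Proof.* Let $r_s=y_s-\Gamma_s\hat h$. Let $\hat h_t$ minimize the objective with the terms $|s-t|\le q$ deleted. Subtracting the normal equations gives
$$\Big(\lambda T+\sum_{|s-t|>q}\Gamma_s^*\Gamma_s\Big)(\hat h-\hat h_t)=\sum_{|s-t|\le q}\Gamma_s^*r_s .$$
The two predictors therefore differ everywhere by at most $e_t=\frac{\kappa}{\lambda T}\sum_{|s-t|\le q}\|r_s\|$. Mixing gives $\mathbb E\mathcal R(\hat h_t)\le\theta^{-1}\mathbb E\|y_t-\Gamma_t\hat h_t\|^2$. By Minkowski's inequality, used twice,
$$(\mathbb E\,\mathcal R(\hat h))^{1/2}\le\theta^{-1/2}\big(\|r_t\|_{L^2}+2\|e_t\|_{L^2}\big).$$
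Average over $t$, noting that each $r_s$ occurs in at most $2q+1$ of the $e_t$. Finally, optimality of $\hat h$ gives, for every $h$,
$$\Big(\frac1T\sum_t\|r_t\|_{L^2}\Big)^2\le\frac1T\sum_t\mathbb E\|r_t\|^2\le\mathcal R(h)+\lambda\|h\|^2 .\qquad\square$$

**Lemma 10.** Suppose that $\|\Gamma(x)\|\le1$, that the $x_t$ are i.i.d., and that $\lambda T\ge4$. Fix a bounded operator $M\succeq\lambda TI$ and set $Q=(M+\sum_{t=1}^{T-1}\Gamma_t^*\Gamma_t)^{-1}$. For every $u\in\mathcal H$,
$$\text{(a)}\ \ \mathbb E\|Qu\|_\Sigma^2\le\frac2{T^2}\langle u,(\Sigma+\lambda)^{-1}u\rangle,\qquad\text{(b)}\ \ \mathbb E\|QMu\|_\Sigma^2\le\frac94\|u\|_\Sigma^2 .$$

*Proof.* (a) The first step follows Mourtada and Rosasco (2022, Lemma 3). Let $\Gamma_0$ be an independent copy, and let $Q_+=(Q^{-1}+\Gamma_0^*\Gamma_0)^{-1}$. Then $\Gamma_0Q=(I+\Gamma_0Q\Gamma_0^*)\Gamma_0Q_+$, and the first factor has norm at most $5/4$. By exchangeability,
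$$\mathbb E\|Qu\|_\Sigma^2\le\frac{25}{16T}\,\mathbb E\sum_{t=0}^{T-1}\|\Gamma_tQ_+u\|^2\le\frac{25}{16T}\langle u,\mathbb E[Q_+]u\rangle .$$
For fixed $N\succeq4I$, Woodbury's identity gives
$$\mathbb E(N+\Gamma_0^*\Gamma_0)^{-1}\preceq N^{-1}-\tfrac45N^{-1}\Sigma N^{-1}\preceq(N+\tfrac45\Sigma)^{-1}.$$
Replace the $T$ independent terms of $Q_+^{-1}$ by $\frac45\Sigma$ one at a time, conditioning on the others. This yields
$$\mathbb EQ_+\preceq(M+\tfrac45T\Sigma)^{-1}\preceq\tfrac5{4T}(\Sigma+\lambda)^{-1}.$$
Since $125/64\le2$, (a) follows.

(b) The case $T=1$ is immediate. Otherwise, $u-QMu$ minimizes $\sum_{t<T}\|\Gamma_tu-\Gamma_th\|^2+\langle h,Mh\rangle$. Apply Lemma 9 with responses $\Gamma_tu$, sample size $T-1$, regularization $1/(T-1)$ and squared norm $\langle h,Mh\rangle$. In this norm we may take $\kappa=1/4$. Comparison with $h=0$ proves (b). $\square$

With $a_j=\sum_{v\ni j}n_v$, the Cauchy–Schwarz inequality in each row of $S$ gives
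$$\|Su\|^2\le\sum_ja_ju_j^2,\qquad\text{and moreover}\qquad\sum_ja_j=\Lambda . \tag{3}$$
Thus the bottom-up estimator has $\kappa=1$ for the norm $\|h\|^2=\sum_ja_j\|h_j\|_{k_j}^2$.

## B Proofs for Section 3

### B.1 Proofs of Theorem 1 and Corollary 2

The intercept fits the means, so we may take each $h_j$ centered. By conditional independence, the objective equals
$$\Big\|\mu-\sum_jP_j\otimes C_jh_j\Big\|^2+\sum_j\|P_j\|^2\langle h_j,(I-C_j^*C_j)h_j\rangle .$$
Discard the zero columns and substitute $u_j=\|P_j\|(I-C_j^*C_j)^{1/2}h_j$. The objective becomes $\|\mu-\mathcal Au\|^2+\|u\|^2$, where $\mathcal A\mathcal A^*=\sum_j\Pi_j\otimes J_j$. Its minimum is $\langle\mu,(I+\mathcal A\mathcal A^*)^{-1}\mu\rangle$. The second claim follows from the triangle inequality and
$$\mathbb E\|Sg-\mathbb E[Y\mid Z]\|^2=\sum_j\ell_j\,\mathbb E\,\mathrm{Var}(g_j\mid Z)\le B^2\|S\|_F^2 .$$

For the corollary, write
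$$\mathcal D(G)=\sup_w\Big\{2\langle\mu,w\rangle-\|w\|^2-\sum_j\frac{\langle P_j^\top w,J_jP_j^\top w\rangle}{\|P_j\|^2}\Big\}.$$
For $G_{\rm BU}$, we have $\|P_j\|^2=\ell_j$ and $\langle\mu,w\rangle=\sum_j\langle\bar m_j,P_j^\top w\rangle$. Drop $\|w\|^2$ and maximize term by term.

For $G_{\rm OLS}$, we have $P_j^\top y=y_j$ for every coherent $y$. Taking $y$ to be column $j$ of $S$ shows that $\|P_j\|^2\ge1/\ell_j$. Now choose $w=\mu$. $\square$

### B.2 Proof of Theorem 3

Let all $\epsilon_t$ and $\eta_{j,t}$ be independent uniform signs. In each triple $(i,j,k)$, set
$$y_{i,t}=\epsilon_{t-1}+\eta_{i,t},\qquad y_{j,t}=\epsilon_t+\eta_{j,t},\qquad y_{k,t}=-\epsilon_t+\eta_{k,t}.$$
Every aggregated series equals $\frac{n_v}3\epsilon_{t-1}+\sum_{j\in v}\eta_{j,t}$. Fix $t$, and write $Y=y_t$, $\epsilon=\epsilon_{t-1}$ and $\eta_j=\eta_{j,t-1}$. Siblings have equal $a_j$, so
$$\langle S\mathbf 1,\mathbb E[Y\epsilon]\rangle=\Lambda/3 . \tag{4}$$

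*Part 1.* Each series is centered and i.i.d. over time, so its optimal own-history forecast is zero. A constant forecast has risk at least $\mathbb E\|Y\|^2\ge\|\mathbb E[Y\epsilon]\|^2$, which is at least $\Lambda/9$ by (4).

*Part 2.* Let $r=Y-SG_{\rm OLS}h$, $\mathcal R=\mathbb E\|r\|^2$ and $c_j=\mathbb E[h_j\epsilon]$. Aggregated lags are independent of $\epsilon$, and the orthogonal projection preserves inner products with coherent vectors. Hence
$$\Lambda/3-\sum_jc_j=\langle S\mathbf 1,\mathbb E[r\epsilon]\rangle\le\sqrt{\Lambda\mathcal R}.$$
For the first series of a triple, $c_j=0$. For the other two, $(\epsilon,\eta_j)$ enters $X_j$ only through $\eta_j\pm\epsilon$, so symmetry gives $|\mathbb E[h_j\eta_j]|=|c_j|$.

Let $j'$ be a sibling of $j$. The difference of their coordinate vectors is coherent, so $r_j-r_{j'}=Y_j-Y_{j'}-h_j+h_{j'}$. Only $h_j$ depends on $\eta_j$ in this expression. Bessel's inequality now gives
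$$\mathcal R\ge\sum_j\|\mathbb E[r\eta_j]\|^2\ge\frac12\sum_j\big(\mathbb E[(r_j-r_{j'})\eta_j]\big)^2\ge\frac12\sum_jc_j^2 .$$
Thus $\Lambda/3\le(\sqrt\Lambda+\sqrt{2n})\sqrt{\mathcal R}$.

*Part 3.* In each triple, let the three base predictors be $0$, $\frac12$ and $-\frac12$ times the last observation. Their squared RKHS norms are $0$, $p$ and $p$, so $\|h\|^2=2p\Lambda/3$. Each aggregated series has risk $7n_v/6$, and the bottom level has risk $7n/3$. The sample is $(p+1,1)$-mixing. By Lemma 9 and (3),
$$\mathbb E\,\mathcal R(\hat f)\le4\Big(\frac73\|S\|_F^2+\frac{2p(4p+6)}{3T}\Lambda\Big)\le10\|S\|_F^2+\frac{27p^2\Lambda}T .$$

*Part 4.* The error of the total has inner product $n/3-\sum_jc_j$ with $\epsilon$, so $\sum_jc_j\ge(1-\varepsilon)n/3$. Each $h_j$ is independent of $Y_j$, and Bessel's inequality gives $\mathbb Eh_j^2\ge2c_j^2$. At most $2n/3$ of the $c_j$ are nonzero. The bottom-level risk is therefore at least
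$$2n+2\sum_jc_j^2\ge2n+\frac3n\Big(\sum_jc_j\Big)^2\ge2n+\frac{(1-\varepsilon)^2n}3 .\qquad\square$$

### B.3 Proof of Theorem 4

*Part 1.* For $f=SGh$, each $\mathbb E[f_v\mid Z]$ lies in $\mathcal V$. Jensen's inequality gives
$$\mathbb E(Y_v-f_v)^2\ge\mathbb E(n_vm-\mathbb E[f_v\mid Z])^2\ge n_v^2\delta^2 .$$
Sum over $v$.

*Diagonalization.* Let $\bar n_k=\sum_{l\le k}n_l\in[n_k,2n_k]$. With the projectors of Section 3.4,
$$S^\top S=\sum_k\bar n_k\Delta_k,\qquad S^\top W^{-1}S=\sum_k\Omega_k\Delta_k,\qquad n^2\le\Lambda\le2n^2 .$$
At level $l$, write $h_v=w_l\Omega_Lu_v$. Let $u^{(l)}\in\mathbb R^n$ equal $u_v(X_v)$ on each block $v$ of that level. Then
$$SG_Wh=\Psi\sum_lu^{(l)},\qquad\Psi=S\sum_k\frac{\Omega_L}{\Omega_k}\Delta_k .$$
We have $\Psi\mathbf 1=S\mathbf 1$. The row of $\Psi$ for the total is $\mathbf 1^\top$, and all columns of $\Psi$ have the same norm. Since the rank of $\Delta_k$ lies in $[n/(2n_k),\,n/n_k]$,
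$$\tfrac12n^2\chi_L\le\|\Psi\|_F^2\le2n^2\chi_L,\qquad\|\Psi\|^2\le2\max_kn_k(\Omega_L/\Omega_k)^2 . \tag{5}$$

*Part 2, sufficiency.* Fix $\varepsilon>0$. Choose square-integrable functions $u_0,\dots,u_{l_0}$, one for each of finitely many levels, such that $\|m-\sum_l\mathbb E[u_l\mid Z]\|_{L^2}\le\delta+\varepsilon$. For $L\ge l_0$, take $u_v=u_l$ at level $l\le l_0$, and $u_v=0$ above.

The conditional mean of the error contributes at most $(\delta+\varepsilon)^2\Lambda$ to the risk. The conditional covariance of $u^{(l)}$ is $n_l\mathrm{Var}(u_l\mid Z)A_l$, and that of $Y_b$ is $\mathrm{Var}(Y_1\mid Z)I$. Hence, with $C_\varepsilon$ independent of $L$,
$$\mathcal R(SG_Wh)\le(\delta+\varepsilon)^2\Lambda+C_\varepsilon\big(\|S\|_F^2+\|\Psi\|_F^2\big). \tag{6}$$
Here $\|S\|_F^2=n(L+1)=o(n^2)$, and (5) concludes.

*Part 2, necessity.* We adapt a classical construction of different laws with equal convolution powers (Feller, 1971, Section XV.2a). Let $\rho_0(x)=(1-\cos x)/(\pi x^2)$, whose characteristic function is $\phi(t)=(1-|t|)_+$. Let $Z$ be uniform on the multiples of $2\pi/n_1$ in $[0,2\pi)$. Given $Z=z$, let $X_j$ have density $\rho_0(x)(1+\cos(2x+z))$, with characteristic function
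$$\varphi_z(t)=\phi(t)+\tfrac12e^{iz}\phi(t+2)+\tfrac12e^{-iz}\phi(t-2).$$
Set $Y_j=\cos Z$ and $X_v=\sum_{j\in v}X_j$. Since $\mathbb E[\cos2X_j\mid Z]=\frac12\cos Z$, we have $\delta=0$.

At most one term of $\varphi_z(t)$ is nonzero at each $t$. For aggregated $v$, the size $n_v$ is a multiple of $n_1$, so $\varphi_z^{n_v}$ does not depend on $z$. Thus $X_v$ is independent of $Z$.

Let $\zeta_j=\cos2X_j-\frac12\cos Z$. We claim that $\mathbb E[\zeta_j\mid X_v]=0$ for every series $v$ other than $j$ itself. If $j\notin v$, this follows from conditional independence. Otherwise,
$$\mathbb E[\zeta_je^{itX_v}\mid Z=z]=\tfrac12\big(\varphi_z(t+2)+\varphi_z(t-2)-\varphi_z(t)\cos z\big)\varphi_z(t)^{n_v-1}.$$
This vanishes for $|t|\le1$ and for $|t|\ge3$. For $1<t<3$, it is a function of $t$ times $e^{iz}-\frac12\cos z$, which has mean zero. Negative $t$ follow by conjugation. Uniqueness of Fourier transforms proves the claim.

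Let $s=(\mathbb E\cos^2Z)^{1/2}$, so that $s^2\in\{\frac12,1\}$. The marginal density of $X_j$ is $\rho_0$, and Bayes' rule gives $\mathbb E[\cos Z\mid X_j]=s^2\cos2X_j$. For $c_j=\mathbb E[u_j(X_j)\cos Z]/s$, it follows that
$$\mathbb E[u_j\zeta_j]=\Big(1-\frac{s^2}2\Big)\frac{c_j}s,\qquad\mathbb E\zeta_j^2=\frac12\Big(1-\frac{s^2}2\Big),\qquad\frac{(\mathbb E[u_j\zeta_j])^2}{\mathbb E\zeta_j^2}\ge c_j^2 .$$
The variables $\cos Z,\zeta_1,\dots,\zeta_n$ are orthogonal. Apply Bessel's inequality to the error, keeping only the total in its component along $\cos Z$. Minimizing over the $c_j$ and using (5),
$$\mathcal R(SG_Wh)\ge\Big(sn-\sum_jc_j\Big)^2+\frac{\|\Psi\|_F^2}n\sum_jc_j^2\ge\frac{s^2n^2}{1+n^2/\|\Psi\|_F^2}\ge\frac\Lambda4\cdot\frac{\chi_L}{\chi_L+2}.$$
Convergence to $\delta^2=0$ therefore forces $\chi_L\to0$.

*Power weights.* If $\alpha\le1/2$, then $\chi_L\ge\Omega_L^2/n\ge1$. Under either condition on the weights in part 3, there are $C$ and $\beta\in(0,1/2)$ such that
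$$\Omega_L/\Omega_k\le C(n_L/n_k)^\beta\qquad\text{for all }k\le L . \tag{7}$$
For $1/2<\alpha<1$, a geometric sum gives (7) with $\beta=1-\alpha$. If $w_l\ge cn_l$, which includes $\alpha\ge1$, use $\Omega_L/\Omega_k\le1+(L-k)/c$ and $L-k\le\log_2(n_L/n_k)$. From (7), $\chi_L=O(n^{2\beta-1})\to0$.

*Part 3.* The penalty norm is
$$\|h\|^2=\sum_l2^{l+1}n\,n_l\sum_{v\text{ at level }l}\|u_v\|_{k_v}^2 .$$
By Cauchy–Schwarz, $\|\sum_lu^{(l)}\|^2\le\sum_l2^{l+1}\|u^{(l)}\|^2\le\|h\|^2/n$. By (5) and (7), $\|\Psi\|^2\le2C^2n$. Lemma 9 thus applies with $\kappa=2C^2$, independently of $L$.

By universality, the functions $u_0,\dots,u_{l_0}$ in (6) can be chosen in the RKHSs. For this choice, $\|h\|^2=O(n^2)$. Hence
$$\limsup\ \mathbb E\,\mathcal R(\hat f)/\Lambda\le(\delta+\varepsilon)^2/\theta .$$
Let $\varepsilon\to0$ and $\theta\to1$, and use part 1. $\square$

### B.4 Proof of Corollary 5

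The panel is exchangeable, with $Z=(U_{t-p},\dots,U_t)$. The $r$-step transition probabilities, divided by the stationary probabilities, tend to one uniformly. So does the ratio between the law of $Z$ given the states at distance at least $r$ and its unconditional law. The observations are independent given the chain, so the mixing condition holds uniformly in $L$ and $T$.

Let $\nu_Z$ be the conditional law of $X_1$. It takes finitely many distinct values $\nu_1,\dots,\nu_K$. For any predictor $f$ of finite risk, $\mathbb E[f\mid Z]$ is a function of $\nu_Z$. As in Theorem 4(1),
$$\mathcal R(f)\ge\Lambda\,\mathrm{dist}^2\big(m,L^2(\sigma(\nu_Z))\big).$$
It remains to show that $\mathcal V=L^2(\sigma(\nu_Z))$.

The Laplace transforms of the $\nu_i$ are distinct and analytic on $(0,\infty)^p$. At some $\omega$, they therefore take distinct values $z_1,\dots,z_K>0$. At level $l$, $\mathbb E[e^{-\langle\omega,X_v\rangle}\mid Z]=z_i^{n_l}$ on the event $\nu_Z=\nu_i$. If $\sum_ic_iz_i^{n_l}=0$ for all $l$, then $c=0$, because the largest $z_i$ with $c_i\ne0$ would dominate as $l\to\infty$. These functions thus span all functions of $\nu_Z$. $\square$

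### B.5 Proof of Proposition 6

For a coherent predictor $Sf_b$, let $e_k(f_b)=\mathbb E\|\Delta_k(Y_b-f_b)\|^2$. Its risk at level $l$ is $n_l\sum_{k\ge l}e_k$, and its total risk is $\sum_k\bar n_ke_k$. Let $e_k^*=\inf_he_k(S^\top h)$, over all base predictors.

The RKHS of $\mathcal K_{\rm split}$ consists of the functions $\sum_kS\Delta_kS^\top h^{(k)}$, with each $h^{(k)}$ in the RKHS of $\widetilde{\mathcal K}$. Every such function has $e_k\ge e_k^*$. By universality, all the $e_k^*$ can be approached simultaneously. Lemma 9 then shows that the expected total risk tends to $\sum_k\bar n_ke_k^*$. Consequently, $\mathbb Ee_k\to e_k^*$ for each $k$.

It remains to check that each competitor has $e_k\ge e_k^*$. For level weights, $\Delta_kG_Wh=\Delta_kS^\top(W^{-1}h/\Omega_k)$. For a level $l$, let $h'$ equal $h/n_l$ at that level and zero elsewhere. Then $SS^\top h'$ agrees with $h$ at level $l$, and it equals $SG_{\rm BU}h$ when $l=0$. $\square$

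## C Excess-Risk Bounds and Proofs

### C.1 Proof of Theorem 7

Let $\mathcal H=H^n$ with $\|h\|^2=\sum_ja_j\|h_j\|_H^2$. For the pooled estimator, use the subspace where all $h_j$ are equal. Let $\Gamma(x)h=S(h_j(x_j))_j$. By (3),
$$\|\Gamma(x)\|\le1,\qquad\|b\|^2\le R^2\Lambda,\qquad\mathbb E[\|S\xi\|^2\mid X,Z]\le\sigma^2\Lambda .$$
The estimator is linear in the responses $Sg+S\xi$, so write $\hat h=\hat h^g+\hat h^\xi$. Given all covariates and states, the training noises are independent and centered. Hence
$$\mathbb E\,\mathcal E(\hat f)=\mathbb E\,\mathcal E(\Gamma\hat h^g)+V,\qquad V=\mathbb E\|\hat h^\xi\|_\Sigma^2 .$$

*Signal.* For aggregated $v$, the sum $\sum_{j\in v}(g_j-b_j)$ has conditional mean zero and conditionally independent terms. Its second moment is at most $n_v(B+R)^2$. The same bound holds at the bottom level. Lemma 9, with responses $Sg$, gives
$$\mathbb E\,\mathcal E(\Gamma\hat h^g)\le\tfrac94\big((B+R)^2\|S\|_F^2+\lambda R^2\Lambda\big).$$

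*Noise.* Let $\Gamma=\Gamma_T$, let $e$ be the noise $S\xi$ of the last observation, and set $M=\lambda TI+\Gamma^*\Gamma$. With $Q$ as in Lemma 10, exchangeability gives
$$V=T\,\mathbb E\|Q\Gamma^*e\|_\Sigma^2 .$$
We apply that lemma conditionally on the last observation and its state. Part (a) gives
$$V\le\frac2T\,\mathbb E\langle\Gamma^*e,(\Sigma+\lambda)^{-1}\Gamma^*e\rangle\le\frac{2\sigma^2\Lambda}{\lambda T}. \tag{8}$$

For the finer bounds, define
$$\bar\Gamma(z)=\mathbb E[\Gamma(X)\mid Z=z],\qquad\bar\Gamma=\bar\Gamma(Z_T),\qquad\Xi=\Gamma-\bar\Gamma,\qquad\Sigma_0=\mathbb E[\Xi^*\Xi].$$

*The common part.* Fix a unit vector $w$ and $h\in\mathcal H$, and set $u(z)=\langle w,\bar\Gamma(z)h\rangle$. Jensen's inequality gives $\mathbb Eu(Z)^2\le\|h\|_\Sigma^2$. Assumption 3 and the adjoint form of (3) give
$$\|u\|_{\bar H}\le\sum_j|(S^\top w)_j|\,\|h_j\|_H\le\Big(\sum_j\frac{(S^\top w)_j^2}{a_j}\Big)^{1/2}\|h\|\le\|h\| .$$
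Let $\mathcal N_z=\langle\bar\phi(z),(\bar\Sigma+\lambda)^{-1}\bar\phi(z)\rangle$, so that $\mathbb E\mathcal N_Z=\mathcal N(\lambda)$. By Cauchy–Schwarz, $u(z)^2\le\mathcal N_z(\|h\|_\Sigma^2+\lambda\|h\|^2)$. Taking the supremum over $h$ and $w$,
$$\bar\Gamma(z)(\Sigma+\lambda)^{-1}\bar\Gamma(z)^*\preceq\mathcal N_zI . \tag{9}$$

*The idiosyncratic part.* Conditional independence gives
$$\langle h,\Sigma_0h\rangle=\sum_j\ell_j\,\mathbb E\,\mathrm{Var}(h_j\mid Z).$$
In the unpooled space, $\Sigma_0$ is therefore block diagonal, and its $j$th block has norm at most $\ell_j/a_j$. The $j$th diagonal block of $\Sigma$ has trace at most $\ell_j/a_j$. Hence $\mathrm{Tr}(\Sigma\Sigma_0)\le\tau_S$. In the pooled space, summing over an orthonormal basis gives $\mathrm{Tr}\,\Sigma_0\le\|S\|_F^2/\Lambda$.

*The unpooled estimator.* Set
$$w=\Big(I+\frac{\Gamma\Xi^*}{\lambda T}\Big)^{-1}e,\qquad u=\frac{\Xi^*w}{\lambda T}.$$
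Since $\|\Gamma\Xi^*\|\le2$ and $\lambda T\ge4$, the inverse exists and $\|w\|\le2\|e\|$. Both vectors depend only on the last observation and its state. We have $Mu=\Xi^*w+\Gamma^*(e-w)$, that is,
$$\Gamma^*e=\bar\Gamma^*w+Mu .$$
Apply Lemma 10(a) and (9) to the first term, and Lemma 10(b) to the second:
$$V\le\frac4T\,\mathbb E\big[\mathcal N_{Z_T}\|w\|^2\big]+\frac{9T}2\cdot\frac{\mathbb E\big[\|w\|^2\,\mathrm{Tr}(\Xi\Sigma\Xi^*)\big]}{(\lambda T)^2}\le\frac{\sigma^2\Lambda}T\Big(16\,\mathcal N(\lambda)+\frac{18\,\tau_S}{\lambda^2}\Big).$$
With (8) and the signal bound, this proves the first claim.

*The pooled estimator.* Insert $\Gamma=\bar\Gamma+\Xi$ into the first inequality of (8), and use (9):
$$V\le\frac{4\sigma^2\Lambda}T\Big(\mathcal N(\lambda)+\frac{\mathrm{Tr}\,\Sigma_0}\lambda\Big)\le\frac{4\sigma^2\Lambda\,\mathcal N(\lambda)}T+\sigma^2\|S\|_F^2 .\qquad\square$$

### C.2 Proof of Theorem 8

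Take $k(x,x')=\mathbf 1\{x=x'>0\}$ on $\mathbb Z$, and let the aggregated covariates be constant. We use two families of laws.

*The common term.* This is Assouad's argument. Let
$$\varpi=T^{-1/(1+\gamma)},\qquad N=\lfloor T\varpi\rfloor\ge1,\qquad s^2=\frac1{8N}.$$
Then $N\varpi\le1$. Let $Z$ take each of the values $1,\dots,N$ with probability $\varpi$, and the value $0$ otherwise. Set $X_j=Z$ and $Y_j=b(Z)+\xi$, where $\xi$ is a single independent standard Gaussian variable. Here $b(i)=\pm s$ for $1\le i\le N$, and $b=0$ elsewhere. The assumptions hold with $\bar H=H$, since
$$\mathcal N(\lambda)=\frac{N\varpi}{\varpi+\lambda}\le N(\varpi/\lambda)^\gamma\le\lambda^{-\gamma}.$$
Two sample laws that differ in one sign have Kullback–Leibler divergence $2T\varpi s^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every $y\in\mathbb R^d$,
$$\|y-sS\mathbf 1\|^2+\|y+sS\mathbf 1\|^2\ge2s^2\Lambda .$$
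Averaging over the signs thus gives an excess risk of at least $N\varpi s^2\Lambda/2=\Lambda\varpi/16$.

*The idiosyncratic term.* Let $Z$ be constant and $\xi=0$. Let the $X_j$ be independent and uniform on $\{-1,\dots,-4T\}$, and divide this set into $2T$ pairs. On each pair, let $g_j$ take the values $+1$ and $-1$, in an order drawn uniformly and independently for each pair and each $j$. The assumptions hold with $b_j=0$ and $\bar H=\{0\}$.

With probability at least $1/2$, the test covariate $X_j$ falls in a pair that series $j$ did not visit during training. Given the data, the values $g_j(X_j)$ for such indices are independent uniform signs. The average excess risk is therefore at least $\sum_j\ell_j/2=\|S\|_F^2/2$.

The theorem follows from $\max(x/2,\,y/16)\ge(x+y)/18$. $\square$
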